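\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\di}{\,\mathrm d}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Lower bounds and optimal rates for locating the singularities\\ of a stable L\'evy moving average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe, at the times $j/n\in[0,1]$, a moving average driven by a symmetric $\beta$-stable L\'evy process. Its kernel has power singularities of known shape and non-integer order, one at the origin and the others at unknown points $\theta_z\in(0,1)$. In the limit theorem of Ljungdahl and Podolskij for power variations, only the roughest singularities are visible, and the limit involves the fractional parts $\{n\theta_z\}$. We ask how much more an arbitrary statistic can detect.

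If the larger of the orders at $0$ and $\theta_z$ exceeds $1-1/\beta$, we prove a minimax lower bound for $\theta_z$ in terms of the gap $\gamma$ between this order and the smallest one. For $\gamma<\min\{1/\beta,3/2\}$ the bound is $n^{-(1+1/\beta-\gamma)}$, and it is attained. For $1/\beta\le\gamma<3/2$ it is $n^{-(1/\beta-1/2)/(\gamma-1/2)}$, and it is attained for two singularities under a condition that always holds when $\beta\geq1$. For $\gamma\geq3/2$ we prove only the lower bound. Finally, for two singularities of equal order below $1-1/\beta$, we show that the distance at which locations can be told apart depends on $\{n\theta_1\}$ by a power of $n$.
\end{abstract}

\section{Introduction}\label{sec1}

High frequency observations of a L\'evy driven moving average carry information about the points at which its kernel fails to be smooth. The usual tool for extracting this information is the power variation. Its asymptotic theory was developed in \cite{BLP17} for one singularity and in \cite{LP18} for several, following the study \cite{GP15} of Brownian semi-stationary processes.

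We consider processes of the form
\begin{equation}\label{model}
X_t=\int_\R g(t-s)\di L_s,
\end{equation}
where $L$ is a symmetric pure jump L\'evy process with Blumenthal--Getoor index $\beta<2$. The kernel behaves like $c_0t_+^{\alpha_0}$ at $\theta_0=0$ and like $c_z|t-\theta_z|^{\alpha_z}$ at points $0<\theta_1<\dots<\theta_l$. Thus every jump of $L$ produces a cusp in $X$, followed by echoes with delays $\theta_z$. Put
\[
\alpha=\min_z\alpha_z,\qquad \mathcal A=\{z:\alpha_z=\alpha\},\qquad
V(X,p;k)_n=\sum_{i=k}^n\Big|\sum_{j=0}^k(-1)^j\binom kjX_{(i-j)/n}\Big|^p .
\]
Let $h_{k,z}$ be the $k$th backward difference of $x_+^{\alpha_0}$ if $z=0$, and of $|x|^{\alpha_z}$ otherwise. Our starting point is the following result, which will not be used in the proofs.

\begin{theorem}[{\cite[Theorem 2.2(i)]{LP18}}]\label{th0}
Assume the regularity and integrability conditions (B) and (B-log) of \cite{LP18}. Let $p>\beta$ and $\max_z\alpha_z<k-1/p$, and suppose that $\{n_j\theta_z\}\to\eta_z$ for $z\in\mathcal A$. Then $n_j^{\alpha p}V(X,p;k)_{n_j}$ converges stably in law to
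\[
\sum_{z\in\mathcal A}|c_z|^p\sum_{m:\,T_m\in[-\theta_z,1-\theta_z]}|\Delta L_{T_m}|^p\sum_{r\in\Z}\big|h_{k,z}(r+1-\{U_m+\eta_z\})\big|^p,
\]
where the $T_m$ are the jump times of $L$ and the $U_m$ are independent uniform variables on $(0,1)$, independent of $L$.
\end{theorem}

This limit does not involve the singularities outside $\mathcal A$, it records the position of $\theta_z$ relative to the grid only on the scale $1/n$, and it is obtained along subsequences. We study how far these features can be improved when $V(X,p;k)_n$ is replaced by an arbitrary function of $(X_{j/n})_{0\le j\le n}$, in the case of a stable driver.

Under the assumptions of Section~\ref{sec2}, the answer is governed by
\[
\gamma_z=\max\{\alpha_0,\alpha_z\}-\alpha .
\]
If $\max\{\alpha_0,\alpha_z\}>1-1/\beta$, we find a scale $r_n(\gamma_z)$ below which no statistic can locate $\theta_z$. This scale is attained whenever $\gamma_z<\min\{1/\beta,3/2\}$, and it is then finer than the mesh of the grid. For $l=1$ and $\beta\geq1$ it is attained for all $\gamma_1<3/2$, with a change of regime at $\gamma_1=1/\beta$. We also give an example in which passing to subsequences cannot be avoided. For a rational delay and two rough singularities of equal order, the same two sequences of laws are asymptotically singular along one subsequence and asymptotically indistinguishable along its complement.

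We know of no earlier lower bound for the locations $\theta_z$. The statistical work closest to our model, such as \cite{MOP20}, constructs estimators for kernels with one singularity. For other delay problems, a lead-lag between continuous semimartingales is estimated almost at the rate of the mesh in \cite{HRY13}, and lower bounds for point processes observed over a long time are given in \cite{SHK26}. Our second regime combines two known phenomena. The drift of a discretely observed stable process is estimable with error $n^{1/2-1/\beta}$ \cite{AJ08,M09}, and the location of a singularity in white noise has a non-standard rate \cite{IH81,GTZ06}. In our problem the signal and the noise come from the same unobserved jumps, the observations are dependent, and there is no explicit likelihood.

Section~\ref{sec2} contains the assumptions and the three main theorems, which are proved in Section~\ref{sec3}.

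\section{Main results}\label{sec2}

We work in a model in which only the locations are unknown. A lower bound for this model applies to every larger one.

\medskip
\noindent\textbf{Assumption (S):} The process $L$ is symmetric $\beta$-stable, with $\E e^{iuL_1}=e^{-|u|^\beta}$ and $\beta\in(0,2)$. The parameter $\theta=(\theta_1,\dots,\theta_l)$ lies in $\Theta=\Theta_1\times\dots\times\Theta_l$, where the $\Theta_z\subset(0,1)$ are disjoint compact intervals of positive length, listed in increasing order. The kernel in \eqref{model} is
\[
g_\theta(t)=\sum_{z=0}^l\psi_z(t-\theta_z),\qquad\theta_0=0 .
\]
The functions $\psi_z$ are known, compactly supported and $C^\infty$ on $\R\setminus\{0\}$. Near $0$ they satisfy $\psi_0(t)=c_0t_+^{\alpha_0}$ and $\psi_z(t)=c_z|t|^{\alpha_z}$ for $z\geq1$, where $c_z\neq0$ and $\alpha_z\in(0,\infty)\setminus\N$.
\medskip

If the summands of $g_\theta$ have disjoint supports in $[0,\infty)$, then conditions (B) and (B-log) of \cite{LP18} hold. We write $P^n_\theta$ for the law of $(X_{j/n})_{0\le j\le n}$. An estimator is any measurable function of this vector. Define
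\begin{equation}\label{rate}
r_n(\gamma)=\begin{cases}
n^{-(1+1/\beta-\gamma)},&0\le\gamma<\min\{1/\beta,3/2\},\\
n^{-(1/\beta-1/2)/(\gamma-1/2)},&1/\beta\le\gamma<3/2,\\
n^{1/2-1/\beta}(\log n)^{-1/2},&\gamma=3/2,\\
n^{1/2-1/\beta},&\gamma>3/2.
\end{cases}
\end{equation}

\begin{remark}[Heuristics]
On the scale $1/n$, the echo of a large jump has size $n^{-\alpha-\gamma}$, while the remaining jumps produce noise of size $n^{-\alpha-1/\beta}$. For $\gamma<1/\beta$ the echo stands out, and its position within a grid cell can be read off with relative error $n^{\gamma-1/\beta}$. For $\gamma>1/\beta$ it is hidden in the noise. After differentiating $1+\alpha$ times, however, it becomes a drift with a singularity of order $\gamma-1$, observed at the noise level $n^{1/2-1/\beta}$. This suggests the other lines of \eqref{rate}.
\end{remark}

Our main result is the following lower bound.

\begin{theorem}\label{th1}
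Suppose that (S) holds and let $1\le z\le l$. Assume either that $\max\{\alpha_0,\alpha_z\}>1-1/\beta$, or that $l=1$ and $\alpha_0=\alpha_1$. Then there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta_z}\ \sup_{\theta\in\Theta}P_\theta^n\big(|\hat\theta_z-\theta_z|\geq c\,r_n(\gamma_z)\big)\geq\frac14 ,
\]
where the infimum is over all estimators.
\end{theorem}

The condition on the orders is automatic if $\beta\le1$ or $\gamma_z\geq1/2$. For any $\delta_n=o(r_n(\gamma_z))$, the proof gives parameters whose $z$th coordinates differ by $\delta_n$ and whose laws merge in total variation. Hence no limit theorem, for any statistic, can separate them. The next theorem shows that the bound is sharp.

\begin{theorem}\label{th2}
Suppose that (S) holds, let $1\le z\le l$, and assume one of the following conditions:
\begin{enumerate}
\item $\gamma_z<\min\{1/\beta,3/2\}$;
\item $l=1$, $1/\beta\le\gamma_1<3/2$ and $\beta(\alpha+2)>2$.
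\end{enumerate}
Then there are estimators $\hat\theta_z$ such that
\[
\lim_{B\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}P_\theta^n\big(|\hat\theta_z-\theta_z|>B\,r_n(\gamma_z)\big)=0 .
\]
\end{theorem}

The last condition in (ii) holds whenever $\beta\geq1$. For two singularities of equal order, the two theorems give the minimax rate $n^{-1-1/\beta}$ for every $\beta$ and every non-integer $\alpha$. Our last result shows that this worst case rate conceals an arithmetic effect.

\begin{theorem}\label{th3}
Suppose that (S) holds with $l=1$, $\alpha_0=\alpha_1=\alpha$ and $H:=\alpha+1/\beta<1$. Let $\theta$ be an interior point of $\Theta$ and let $n_j\to\infty$.
\begin{enumerate}
\item If $\{n_j\theta\}\to\eta\in(0,1)$ and $\delta_n=o(n^{-1-1/\beta})$, then $\tv(P^n_\theta,P^n_{\theta+\delta_n})\to0$ along $(n_j)$.
\item If $n_j\theta\in\N$ for all $j$ and $\delta_n=n^{-1-1/\beta-(1-H)/10}$, then $\tv(P^n_\theta,P^n_{\theta+\delta_n})\to1$ along $(n_j)$.
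\end{enumerate}
\end{theorem}

For example, take $\theta=1/2$ and $\delta_n$ as in (ii). The distance then tends to $1$ along the even integers and to $0$ along the odd ones. So the dependence on $\{n\theta_z\}$ in Theorem~\ref{th0} is present in the observations themselves and is not peculiar to power variations.

\begin{remark}
We do not prove that Theorem~\ref{th1} is sharp outside the cases of Theorem~\ref{th2}; in particular $\gamma_z\geq3/2$ remains open. The constant $1/10$ in Theorem~\ref{th3} is not optimised. The estimator in Theorem~\ref{th2} begins with a non-constructive step and serves only to establish sharpness.
\end{remark}

\begin{remark}
The observations depend only on the restriction of $L$ to a fixed compact interval. Suppose that $L$ is replaced by a L\'evy process whose law on this interval is equivalent to the stable one, such as a symmetric exponentially tempered stable process \cite[Theorem 33.1]{S99}. Events of small probability under one law have small probability under the other. Therefore Theorem~\ref{th2} remains true, and under the conditions of Theorem~\ref{th1} no estimator has error $o_\P(r_n(\gamma_z))$ uniformly in $\theta$.
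\end{remark}

\section{Proofs}\label{sec3}

We first bound the total variation distance between two stable vectors and deduce the lower bounds. We then construct the estimators, and finally the test needed for Theorem~\ref{th3}(ii).

The letters $C,c$ denote positive constants that do not depend on $n$ or $\theta$. We write $\br x=1+|x|$, $\nabla_hf(t)=f(t+h)-f(t)$, $\|f\|_\beta^\beta=\int|f|^\beta$ and $\hat f(\xi)=\int e^{-i\xi t}f(t)\di t$. The L\'evy measure of $L$ is $\nu(\mathrm dx)=C|x|^{-1-\beta}\mathrm dx$. The variable $\int f\di L$ is symmetric stable with scale $\|f\|_\beta$, so that (see \cite{ST94})
\begin{equation}\label{tail}
\P\Big(\Big|\int f\di L\Big|>u\Big)\le C(\|f\|_\beta/u)^\beta .
\end{equation}
For a Poisson process $\Pi$ with $\sigma$-finite intensity $m$ we use the Mecke formula and the Poincar\'e inequality \cite{LaP18}. They state, for non-negative and for bounded $f$ respectively, that
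\[
\E\sum_{x\in\Pi}f(x,\Pi)=\int\E f(x,\Pi\cup\{x\})\,m(\mathrm dx),\qquad
\operatorname{Var}f(\Pi)\le\int\E\big(f(\Pi\cup\{x\})-f(\Pi)\big)^2m(\mathrm dx).
\]

Let $S$ be the random measure of a $\beta/2$-stable subordinator, normalised by $\E\exp(-\int f\di S)=\exp(-\int f^{\beta/2})$ for $f\geq0$. The positions and masses of its atoms form a Poisson process with intensity $Cx^{-1-\beta/2}\di s\di x$. Comparing characteristic functions gives, for vector valued $F$,
\begin{equation}\label{mix}
\operatorname{Law}\Big(\int F\di L\Big)=\E\,\mathcal N\Big(0,\,2\int FF^\top\di S\Big).
\end{equation}

The following proposition is the key to the lower bounds. It is known that the expected inverse covariance controls the Fisher information of a Gaussian mixture \cite[Corollary 6]{EG23}. The main task is to bound this expectation without a loss in the dimension. We do so by successive corrections with independent samples, an idea modelled on the golfing scheme of Gross \cite{G11}.

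\begin{proposition}\label{prop}
Let $F,G:\R\to\R^d$ be bounded Borel functions with compact support, and assume that $\Sigma=\int FF^\top\di s$ is invertible. Put $|v|_F^2=v^\top\Sigma^{-1}v$, and suppose that $|F(s)|_F^2\le D$ for all $s$. Then
\[
\tv\Big(\int F\di L,\int(F+G)\di L\Big)^2\le C_\beta D^{1-\beta/2}\int|G(s)|_F^\beta\di s,
\]
where $C_\beta$ depends only on $\beta$.
\end{proposition}

\begin{proof}
After a linear transformation we may assume $\Sigma=\mathrm{Id}$. Let $\mathbf A=\int FF^\top\di S$. We first show that $\mathbf A$ is almost surely invertible and
\begin{equation}\label{inverse}
\E[v^\top\mathbf A^{-1}v]\le C_\beta D^{2/\beta-1}|v|^2,\qquad v\in\R^d .
\end{equation}
Write $S=\sum_{k\geq1}S_k$ with independent $S_k$, where the Poisson intensity of $S_k$ is $2^{-k}$ times that of $S$. Partition $\R$ into intervals $I$ of length $\ell=\epsilon/D$, with $\epsilon=2^{-1-2/\beta}$, and set $w_k=\ell/S_k(I)$ on $I$. The law of $S_k$ on $I$ is invariant under cyclic shifts. Hence
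\[
\E[w_kS_k(\mathrm ds)]=\mathrm ds,\qquad
\E[w_k^2S_k(\mathrm ds)]=\ell\,\E[S_k(I)^{-1}]\di s=C_\beta2^{2k/\beta}\ell^{1-2/\beta}\di s .
\]
The matrix $\mathbf B_k=\int FF^\top w_k\di S_k$ thus has mean $\mathrm{Id}$. The measure $w_kS_k$ has mass $\ell$ on each $I$, and different intervals are independent. By the Cauchy--Schwarz inequality,
\[
\E|\mathbf B_kv-v|^2\le\sum_I\E\Big|\int_IF\,(F\cdot v)\,w_k\di S_k\Big|^2\le\ell\int|F|^2(F\cdot v)^2\di s\le\epsilon|v|^2 .
\]
Define $v_1=v$ and $v_{k+1}=v_k-\mathbf B_kv_k$. Then $v_k$ is independent of $S_k$ and $\E|v_k|^2\le\epsilon^{k-1}|v|^2$, so $v=\sum_k\mathbf B_kv_k$ almost surely. Consequently, for all $u\in\R^d$,
\[
(u\cdot v)^2=\Big(\sum_k\int(u\cdot F)(v_k\cdot F)w_k\di S_k\Big)^2\le u^\top\mathbf Au\ \sum_k\int(v_k\cdot F)^2w_k^2\di S_k .
\]
The last sum has expectation at most $C_\beta\ell^{1-2/\beta}\sum_k2^{2k/\beta}\epsilon^{k-1}|v|^2\le C_\beta D^{2/\beta-1}|v|^2$. Letting $v$ run through a basis shows that $\mathbf A$ is invertible, and $u=\mathbf A^{-1}v$ gives \eqref{inverse}.

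Now let $\mathbf A'=\int(F+G)(F+G)^\top\di S$ and $Q=\int G^\top\mathbf A^{-1}G\di S$. The coordinates of $\mathbf A^{-1/2}F$ are orthonormal in $L^2(S)$, so Bessel's inequality yields
\[
\|\mathbf A^{-1/2}(\mathbf A'-\mathbf A)\mathbf A^{-1/2}\|_{\mathrm{HS}}\le2\sqrt Q+Q .
\]
The Gaussian relative entropy formula and Pinsker's inequality then give
\[
\tv(\mathcal N(0,2\mathbf A),\mathcal N(0,2\mathbf A'))^2\le C\min\{1,Q\}.
\]
By \eqref{mix} and convexity it remains to bound $\E\min\{1,Q\}$. The function $\min\{1,\cdot\}$ is subadditive, and adding an atom to $S$ decreases $\mathbf A^{-1}$. The Mecke formula therefore gives
\[
\E\min\{1,Q\}\le C_\beta\int\!\!\int_0^\infty\E\min\{1,xG(s)^\top\mathbf A^{-1}G(s)\}\frac{\mathrm dx\di s}{x^{1+\beta/2}}
=C_\beta\int\E\big[(G(s)^\top\mathbf A^{-1}G(s))^{\beta/2}\big]\di s .
\]
Jensen's inequality and \eqref{inverse} complete the proof.
\end{proof}

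We next estimate $|\cdot|_F$ in our model. The difference between $\psi_z$ and the corresponding pure power is smooth, with $m$th derivative $O(\br t^{\alpha_z-m})$. Hence
\begin{equation}\label{fourier}
\hat\psi_z(\xi)-b_z\xi^{-1-\alpha_z}\quad\text{decays rapidly, with all derivatives, as }\xi\to\infty,
\end{equation}
where $b_0=c_0\Gamma(1+\alpha_0)e^{-i\pi(1+\alpha_0)/2}$ and $b_z=-2c_z\Gamma(1+\alpha_z)\sin(\pi\alpha_z/2)\ne0$ for $z\geq1$.

Fix a smooth function $\chi$ that equals $1$ near $0$ and is supported in an interval on which all $\psi_z$ are pure powers. Put $\varphi_z=\chi\psi_z$ and
\[
f^{[n]}(s)=\big(f(j/n-s)\big)_{j=0}^n,\qquad
I_n(\gamma,\delta)=\int_1^n\min\{1,|\delta|\xi\}^2\xi^{-2\gamma}\di\xi .
\]
For $n\geq2$, integration over $[n/2,n]$ shows that
\begin{equation}\label{Ilow}
n^{1-2\gamma}\min\{1,n|\delta|\}^2\le CI_n(\gamma,\delta).
\end{equation}

\begin{lemma}\label{lem1}
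Let $n\geq2$, $\theta\in\Theta$ and $F=g_\theta^{[n]}$. Then $\Sigma$ is invertible. For all $0\le z\le l$, $s\in\R$ and $|\delta|\le1$ we have $|\psi_z^{[n]}(s)|_F\le C\sqrt n$ and, with $\gamma=\alpha_z-\alpha$,
\begin{equation}\label{shift}
|\psi_z^{[n]}(s+\delta)-\psi_z^{[n]}(s)|_F\le CI_n(\gamma,\delta)^{1/2}+Cn^{1/2-\gamma}\sum_{j\in\Z}|\varphi_z(j-ns-n\delta)-\varphi_z(j-ns)| .
\end{equation}
In particular, Proposition~\ref{prop} applies with $D=Cn$.
\end{lemma}

\begin{proof}
For $u\in\R^{n+1}$ let $P_u(\xi)=\sum_ju_je^{ij\xi/n}$. We claim that
\begin{equation}\label{LS}
u^\top\Sigma u=\frac1{2\pi}\int|P_u|^2|\hat g_\theta|^2\di\xi\geq c\int|P_u(\xi)|^2\br\xi^{-2-2\alpha}\di\xi .
\end{equation}
Since $\hat g_\theta$ may have zeros, we use the Logvinenko--Sereda theorem \cite[Theorem 1]{K01}. It states that if $|E\cap I|\geq c_1$ for every interval $I$ of length $R$, and the Fourier transform of $f\in L^2(\R)$ is supported in an interval of length $b$, then $\|f\|_{L^2(E)}\geq c(c_1,R,b)\|f\|_2$.

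By \eqref{fourier}, $\xi^{1+\alpha}\hat g_\theta(\xi)=\sum_{z\in\mathcal A}b_ze^{-i\theta_z\xi}+o(1)$ as $\xi\to\infty$. This trigonometric sum is bounded, and its mean square over any sufficiently long interval is at least $\frac12\sum_{z\in\mathcal A}|b_z|^2$. So for small $c$ the set $E=\{\xi:|\hat g_\theta(\xi)|\geq c\br\xi^{-1-\alpha}\}$ satisfies the hypothesis, uniformly in $\theta$.

Next, let $\psi_*(t)=t_+^\alpha e^{-t}\chi(t/M)$. As $M\to\infty$, the function $t_+^\alpha e^{-t}-\psi_*(t)$ tends to $0$ in the Schwartz space. Hence $|\hat\psi_*(\xi)|\asymp\br\xi^{-1-\alpha}$ for a large fixed $M$. The theorem applied to $P_u\hat\psi_*$ gives \eqref{LS}.

For continuous $f$ with compact support put $f^\sharp(\xi)=n^{-1}\sum_{j\in\Z}f(j/n-s)e^{-ij\xi/n}$. Then $u\cdot f^{[n]}(s)=(2\pi)^{-1}\int_{-\pi n}^{\pi n}P_uf^\sharp\di\xi$. By \eqref{LS}, duality and Poisson summation,
\begin{equation}\label{dual}
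|f^{[n]}(s)|_F^2\le C\int_{-\pi n}^{\pi n}\br\xi^{2+2\alpha}|f^\sharp(\xi)|^2\di\xi,\qquad
|f^\sharp(\xi)|\le\sum_{m\in\Z}|\hat f(\xi+2\pi nm)| .
\end{equation}
For $f=\psi_z$ and $|\xi|\le\pi n$ the last sum is at most $C\br\xi^{-1-\alpha}$. This proves the first bound.

For \eqref{shift}, write $\psi_z(t)=n^{-\alpha_z}\varphi_z(nt)+f_n(t)$ with $f_n(t)=\psi_z(t)(1-\chi(nt))$. For the increment of the first part we bound $f^\sharp$ directly from its definition, which gives the second term of \eqref{shift}. For the second part we have
\[
|\hat f_n(\xi)|\le C\br\xi^{-1-\alpha_z}\br{\xi/n}^{-2}.
\]
Indeed, for $|\xi|\le n$ this follows from \eqref{fourier} and $\|\psi_z-f_n\|_1\le Cn^{-1-\alpha_z}$. For $|\xi|>n$ it follows from $\|f_n^{(m)}\|_1\le Cn^{m-1-\alpha_z}$ with $m>\alpha_z+3$. Thus, for $f=f_n(\cdot-\delta)-f_n$ and $|\xi|\le\pi n$,
\[
|f^\sharp(\xi)|\le C\min\{1,|\delta\xi|\}\br\xi^{-1-\alpha_z}+C\min\{1,n|\delta|\}n^{-1-\alpha_z}.
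\]
Now \eqref{dual} and \eqref{Ilow} give the first term of \eqref{shift}.
\end{proof}

\subsection{Proof of Theorems~\ref{th1} and~\ref{th3}(i)}

\subsubsection{The case $\max\{\alpha_0,\alpha_z\}>1-1/\beta$}

Let $\theta$ be the centre of $\Theta$ and let $\delta>0$ be small. If $\alpha_z\geq\alpha_0$, obtain $\theta'$ by adding $\delta$ to $\theta_z$, and set $z'=z$. Otherwise obtain $\theta'$ by subtracting $\delta$ from all coordinates, and set $z'=0$. In the latter case stationarity allows us to replace $g_{\theta'}$ by $g_{\theta'}(\cdot-\delta)$. In both cases $\alpha_{z'}-\alpha=\gamma_z$, and $P^n_{\theta'}$ is the law of $\int(F+G)\di L$ with
\[
F=g_\theta^{[n]},\qquad G(s)=\psi_{z'}^{[n]}(s+\theta_{z'}+\delta)-\psi_{z'}^{[n]}(s+\theta_{z'}).
\]
The function $G$ is supported in a fixed bounded interval. The sum in \eqref{shift} is $1/n$-periodic in $s$ and has a bounded number of non-zero terms. So the integral of its $\beta$th power over this interval is at most
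\[
C\|\varphi_{z'}(\cdot-n\delta)-\varphi_{z'}\|_\beta^\beta\le C\min\{1,n\delta\}^\beta .
\]
To see the last inequality for $n\delta\le1$, note that the region $|t|\le2n\delta$ contributes $O((n\delta)^{1+\beta\alpha_{z'}})$. Elsewhere we use the mean value theorem. Both contributions are $O((n\delta)^\beta)$ because $\beta(\alpha_{z'}-1)>-1$. Proposition~\ref{prop}, Lemma~\ref{lem1} and \eqref{Ilow} now yield
\begin{equation}\label{tvmain}
\tv(P_\theta^n,P_{\theta'}^n)^2\le C\big(n^{2/\beta-1}I_n(\gamma_z,\delta)\big)^{\beta/2}.
\end{equation}
In the four cases of \eqref{rate}, $I_n(\gamma,\delta)$ is bounded by a constant times
\[
\delta^2n^{3-2\gamma},\qquad\delta^{2\gamma-1},\qquad\delta^2\log n,\qquad\delta^2,
\]
respectively. With $\delta=2c\,r_n(\gamma_z)$ and $c$ small, the distance is therefore at most $1/2$. The events $\{|\hat\theta_z-\theta_z|<\delta/2\}$ and $\{|\hat\theta_z-\theta_z'|<\delta/2\}$ are disjoint. Hence one of the two error probabilities is at least $1/4$.\qed

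\subsubsection{The case $l=1$ and $\alpha_0=\alpha_1$}

For small $\alpha$, the sum in \eqref{shift} is too large when a singularity falls close to a grid point. We avoid this by a change of time. Suppose that $\operatorname{dist}(n\theta,\Z)\geq\epsilon>0$, and allow constants to depend on $\epsilon$. Choose a smooth $1$-periodic function $w$ with values in $[0,1]$ and $|w'|\le C$, equal to $0$ within distance $\epsilon/4$ of $\Z$ and to $1$ within distance $\epsilon/4$ of $\Z-n\theta$.

For small $n|\delta|$ the map $\iota(s)=s-\delta w(ns)$ is an increasing diffeomorphism. A change of variables in the characteristic function shows that $P^n_{\theta+\delta}$ is the law of $\int(F+G)\di L$, where $F=g_\theta^{[n]}$ and
\[
(F+G)(s)=\iota'(s)^{1/\beta}\Big[\psi_0^{[n]}\big(s-\delta w(ns)\big)+\psi_1^{[n]}\big(s+\theta+\delta(1-w(ns))\big)\Big].
\]
The first argument differs from $s$ only if $\operatorname{dist}(ns,\Z)\geq\epsilon/4$. The second differs from $s+\theta$ only if $\operatorname{dist}(n(s+\theta),\Z)\geq\epsilon/4$. At such points the sum in \eqref{shift} is at most $Cn|\delta|$. Moreover $I_n(0,\delta)\le n^3\delta^2$ and $|\iota'(s)^{1/\beta}-1|\le Cn|\delta|$. Lemma~\ref{lem1} gives $|G(s)|_F\le Cn^{3/2}|\delta|$, and so
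\[
\tv(P^n_\theta,P^n_{\theta+\delta})^2\le C(n^{1+1/\beta}|\delta|)^\beta .
\]
This proves Theorem~\ref{th3}(i). Taking $\theta$ near the centre of $\Theta$ with $\{n\theta\}=1/2$, and using the two-point argument above, proves the remaining case of Theorem~\ref{th1}.\qed

\subsection{Proof of Theorem~\ref{th2}}

Fix $a>0$ with $3a+\max\Theta_l<1$. Let $T$ and $J$ be the time and size of the jump of $L$ of largest modulus in $[a,2a]$. We estimate the points $\tau_z=T+\theta_z\in[a,1-a]$ and put $\hat\theta_z=\hat\tau_z-\hat\tau_0$. We also fix $R$ so large that $(X_t)_{t\in[0,1]}$ depends only on the path of $L$ on $[-R,R]$.

\subsubsection{A preliminary estimator}

\begin{lemma}\label{lem2}
There are estimators $\tilde\tau_z$ and numbers $\epsilon_n\to0$ such that
\[
\sup_{\theta\in\Theta}\P\big(\max_z|\tilde\tau_z-\tau_z|>\epsilon_n\big)\to0 .
\]
\end{lemma}

\begin{proof}
Integration by parts gives $X=\mathcal X(\theta,L)$, where $\mathcal X(\theta,\omega)=g_\theta'*\omega$ on $[0,1]$. Here $\omega$ lies in the Skorokhod space $\mathbb D[-R,R]$ and is extended by constants. The map $\mathcal X$ into $C[0,1]$ is continuous, because $\theta\mapsto g'_\theta$ is continuous in $L^q$ for some $q>1$, and Skorokhod convergence implies convergence in the dual space on $[-R,R]$.

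Call a path \emph{pure} if its increment over any $(s,t]$ is the limit, as $\epsilon\downarrow0$, of the sum of its jumps in $(s,t]$ of modulus above $\epsilon$. Call it \emph{regular} if it is pure, its jump times are dense, each non-zero number is the difference of at most one pair of jump times, and its largest jump in $[a,2a]$ is unique. Almost every path of $L$ is regular. We claim that for regular paths
\begin{equation}\label{ident}
\mathcal X(\theta,\omega)=\mathcal X(\bar\theta,\bar\omega)\quad\Longrightarrow\quad\theta=\bar\theta\ \text{ and }\ T(\omega)=T(\bar\omega).
\end{equation}

Divide the indices into classes $B$: the class $\{0\}$, and the classes of indices $z\geq1$ with a common order. Let $\alpha_B$ be the order of $B$, and let $p_B(t)$ be $t_+^{\alpha_B}$ or $|t|^{\alpha_B}$ accordingly. The path $\omega_B=\sum_{z\in B}c_z\omega(\cdot-\theta_z)$ is pure, since its summands share only finitely many jump times. Define $\bar\omega_B$ in the same way and put $M_B=\omega_B-\bar\omega_B$. The hypothesis in \eqref{ident} implies that $\sum_B(\chi p_B)'*M_B$ is smooth on $(0,1)$.

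Let $k>\max_z\alpha_z$. Then $(\nabla_1^kp_B)'$ is integrable, and as $h\downarrow0$ dominated convergence gives
\begin{align*}
h^{-\alpha_B}\nabla_h^k\big((\chi p_B)'*M_B\big)(t+hx)&=\int(\nabla_1^kp_B)'(x-v)M_B(t+hv)\di v+O(h^{k-\alpha_B})\\
&\longrightarrow\Delta M_B(t)\,\nabla_1^kp_B(x).
\end{align*}
We show by induction on the order that every $M_B$ is constant on $(0,1)$. Classes of lower order contribute smooth functions on $(0,1)$ by the induction hypothesis. Classes of higher order vanish in the above limit. At most two classes have the given order, and their functions $\nabla_1^kp_B$ are non-zero and linearly independent, since only the one-sided one vanishes for $x<-k$. Hence $\omega_B$ and $\bar\omega_B$ have the same jumps in $(0,1)$. Being pure, they differ by a constant there.

For $B=\{0\}$ this says that $\omega$ and $\bar\omega$ have the same jumps in $(0,1)$, so $T(\omega)=T(\bar\omega)$. Now let $z\geq1$ belong to $B$. Infinitely many $t\in(\max\Theta_l,1)$ are jump times of both $\omega(\cdot-\theta_z)$ and $\omega_B$, and hence of $\bar\omega_B$. For some $z'\in B$, infinitely many of them are therefore jump times of $\omega(\cdot-\bar\theta_{z'})$. Regularity forces $\theta_z=\bar\theta_{z'}$, and then $z'=z$. This proves \eqref{ident}.

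By Lusin's theorem there are compact sets $\mathcal K_m$ of regular paths on which $T$ is continuous, with $\P(L\in\mathcal K_m)\geq1-1/m$. From a countable dense subset of $\Theta\times\mathcal K_m$, choose the first point $(\bar\theta,\bar\omega)$ that minimises $\max_j|X_{j/n}-\mathcal X(\bar\theta,\bar\omega)(j/n)|$ up to $1/n$. Set $\tilde\tau_z=T(\bar\omega)+\bar\theta_z$. By compactness and \eqref{ident}, the error on $\{L\in\mathcal K_m\}$ is bounded by a deterministic null sequence that does not depend on $\theta$. It remains to let $m=m_n\to\infty$ slowly enough.
\end{proof}

\subsubsection{Successive refinement}

Fix an index $0\le z\le l$ and write $\tau=\tau_z$ and $\gamma=\alpha_z-\alpha$. We use the scales $h=N/n$, where $N$ is a power of $2$. A point $x\in h\Z$ is \emph{admissible} if $y:=(\tau-x)/h\in[-1,1]$. There are at most three such points. Below we construct statistics $U_2,U_3$, depending on $(x,h)$, which at admissible points take the form
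\begin{equation}\label{form}
U_v=A\big(\Phi(v-y)+e_v\big),\qquad\Phi(w)=\int_{[0,1]^k}(w+u_1+\dots+u_k)^{-b}\di u .
\end{equation}
Here $k\in\N$ and $b>0$ are fixed, $A\neq0$ does not depend on $v$, and $e_2,e_3$ are error terms.

The function $\Phi$ is the Laplace transform of a positive function, so $(\log\Phi)''>0$. Thus $\Phi(3-y)/\Phi(2-y)$ has a non-vanishing derivative on $[-1,1]$. Let $\hat y\in[-1,1]$ be the point at which this ratio is closest to $U_3/U_2$, with $\hat y=0$ if the latter is undefined. With $e=|e_2|+|e_3|$ we have $|\hat y-y|\le Ce$. Choose $c_*>0$ with $Cc_*\le1/4$, and call a scale \emph{good} if $e\le c_*$ at all its admissible points.

Start at the smallest scale $h_0\geq2\epsilon_n$, from the point of $h_0\Z$ nearest to $\tilde\tau_z$. From the point $x$ at scale $h$, move to the point of $(h/2)\Z$ nearest to $x+h\hat y$. At the scale $1/n$ return $\hat\tau=x+\hat y/n$. On the event $|\tilde\tau_z-\tau|\le\epsilon_n$ the starting point is admissible, and a step at a good scale preserves admissibility. Every step moves the point by at most $5h/4$. Hence, on this event and for $h\le h_0$,
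\begin{equation}\label{zoom}
\text{all scales in $(h,h_0]$ are good}\ \Longrightarrow\ \text{the point at scale $h$ is admissible and }|\hat\tau-\tau|\le4h .
\end{equation}

We make one more reduction. Given $(T,J)$, the process $L-J\mathbf 1_{[T,\infty)}$ has the law of $L$ conditioned on having no jump of modulus above $|J|$ in $[a,2a]$. If $1/M\le|J|\le M$, the conditioning event has probability at least $c_M>0$. Since $M$ may be sent to infinity at the end, it suffices to bound the errors $e$ when the data are replaced by
\[
Y_t=Jg_\theta(t-T)+X_t,
\]
with deterministic $T\in[a,2a]$ and $1/M\le|J|\le M$. In the rest of this subsection constants may depend on $M$, but not on $T$ or $J$.

\subsubsection{The case $\gamma<1/\beta$}

Take $k>\max_{z'}\alpha_{z'}+1/\beta$ and $U_v=\nabla_h^kY_{x+vh}$. For small $h$, the term $J\psi_z(\cdot-\tau)$ contributes exactly $A\Phi(v-y)$, with $b=k-\alpha_z$ and $A=Jc_zh^{\alpha_z}\prod_{i=0}^{k-1}(\alpha_z-i)$. The other deterministic terms contribute $O(h^k)$. Since $|\nabla_h^k\psi_{z'}(t)|\le Ch^{\alpha_{z'}}\br{t/h}^{\alpha_{z'}-k}$, we have $\|\nabla_h^kg_\theta\|_\beta\le Ch^{\alpha+1/\beta}$. By \eqref{tail},
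\[
\P(e>u)\le C(h^{1/\beta-\gamma}/u)^\beta,\qquad u>0 .
\]
Summing over the scales shows that all of them are good with probability at least $1-Ch_0^{1-\beta\gamma}$, which tends to $1$. By \eqref{zoom} the last point is then admissible, and
\[
|\hat\tau-\tau|\le Ce/n=O_\P(n^{-(1+1/\beta-\gamma)})
\]
uniformly in $\theta$. Applying this to $\tau_0$ and $\tau_z$ proves Theorem~\ref{th2}(i).\qed

\subsubsection{The case $1/\beta\le\gamma<3/2$}

Now $l=1$. Let $z_*\in\{0,1\}$ be the index of order $\alpha$ and let $z$ be the other index, so that $\gamma=\gamma_1$. The previous case locates $\tau_{z_*}$ with error $O_\P(n^{-1-1/\beta})$. It remains to locate $\tau=\tau_z$ with error $O_\P(r_n)$, where $r_n=r_n(\gamma)\geq1/n$. Since $\beta>2/3$ and $\beta(\alpha+2)>2$, we can fix $\rho$ with
\[
\max\{2,2/\beta\}<\rho<\min\{3,\alpha+2\}.
\]

\paragraph{A whitening filter.}
Take a smooth function $\sigma_0$ with $\sigma_0(-\xi)=\overline{\sigma_0(\xi)}$ that equals $b_{z_*}^{-1}\xi^{1+\alpha}$ for large $\xi$. Away from $0$, its inverse Fourier transform agrees with a Schwartz function. Multiplying by a cutoff, we obtain a real distribution $\mathcal D$ supported in $[-a/2,a/2]$ whose Fourier transform $\sigma$ differs from $\sigma_0$ by a Schwartz function.

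By \eqref{fourier}, $\mathcal D*\psi_{z_*}$ is the Dirac mass at $0$ plus a function $W\in C_c^\infty$. The function $K=\mathcal D*\psi_z$ has compact support and $|\hat K(\xi)|\le C\br\xi^{-\gamma}$. Up to a term integrable against all polynomials, the Fourier transform of $K'$ is the homogeneous Hermitian function equal to $i(b_z/b_{z_*})\xi^{1-\gamma}$ for $\xi>0$. Therefore
\begin{equation}\label{K}
K'(t)=\kappa_\pm|t|^{\gamma-2}+O(1)\qquad\text{for }\pm t>0 .
\end{equation}
If $\kappa_+=\kappa_-=0$, the homogeneous function would be a polynomial. This requires $\gamma=1$ and $b_0\in i\R$, which is impossible because $\alpha_0\notin\N$. We assume $\kappa_+\neq0$. Otherwise the construction below is mirrored about $x$.

Choose $\phi\in C_c^\infty$ with integral $1$ such that $\hat\phi$ vanishes to order at least $\alpha_z+5$ on $2\pi\Z\setminus\{0\}$. These are the Strang--Fix conditions, and a smooth bump convolved with a B-spline of high order satisfies them. Put $\phi_n=n\phi(n\,\cdot)$ and $d_j=n^{-1}(\mathcal D*\phi_n)(j/n)$.

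\begin{lemma}\label{lem3}
For $z'\in\{0,1\}$, the function $E_{z'}=\sum_jd_j\psi_{z'}(\cdot-j/n)-\phi_n*\mathcal D*\psi_{z'}$ satisfies
\[
|E_{z'}(t)|\le Cn^{1+\alpha-\alpha_{z'}}\br{nt}^{-\rho}.
\]
\end{lemma}

\begin{proof}
By Poisson summation, $f(\xi):=n^{\alpha_{z'}-\alpha}\hat E_{z'}(n\xi)$ equals
\[
n^{1+\alpha_{z'}}\hat\psi_{z'}(n\xi)\sum_{m\neq0}n^{-1-\alpha}\sigma\big(n(\xi-2\pi m)\big)\,\hat\phi(\xi-2\pi m).
\]
The $r$th derivative of the factor in front of the sum is bounded by $C|\xi|^{-1-\alpha_{z'}-r}$, and that of $n^{-1-\alpha}\sigma(n\xi)$ by $C(n^{-1}+|\xi|)^{1+\alpha-r}$. On $[-\pi,\pi]$ each derivative of the sum is bounded uniformly in $n$, and the sum vanishes at $0$ to order at least $\alpha_z+5$. Since $\rho<\alpha+2$, it follows that
\[
|f^{(r)}(\xi)|\le C\br\xi^{-1-\alpha}\operatorname{dist}(\xi,2\pi\Z)^{\min\{0,\rho-1-r\}},\qquad0\le r\le3 .
\]
Thus $\|f\|_1\le C$ and $\|\nabla_uf''\|_1\le Cu^{\rho-2}$ for $0<u\le1$. For the second bound we use $r=2$ within distance $2u$ of $2\pi\Z$ and $r=3$ elsewhere. Taking $u=\pi/|s|$ shows that the inverse Fourier transform satisfies $|\check f(s)|\le C\br s^{-\rho}$. Finally, $E_{z'}(t)=n^{1+\alpha-\alpha_{z'}}\check f(nt)$.
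\end{proof}

We obtain the decomposition $\sum_jd_jg_\theta(\cdot-j/n)=n\Lambda+K_n$, where
\begin{gather*}
n\Lambda=(\phi_n+E_{z_*})(\cdot-\theta_{z_*})+E_z(\cdot-\theta_z),\qquad
K_n=\phi_n*\big(K(\cdot-\theta_z)+W(\cdot-\theta_{z_*})\big),\\
|\Lambda(t)|\le C\br{nt}^{-\rho}+C\br{n(t-\theta_1)}^{-\rho}.
\end{gather*}
At the scale $h=N/n$ put $\mu_0=n^{1/\beta-1}h^{\gamma-1}$, $\mu=\min\{\mu_0,N^{-1/4}\}$ and $\lambda=\mu/\mu_0\le1$. With $t_j=x+vh+j/n$ define
\[
Z_t=n^{1/\beta-1}\sum_id_iY_{t-i/n},\qquad U_v=\frac1N\sum_{j=0}^{N-1}\sin(\lambda\nabla_hZ_{t_j}).
\]
From now on $x$ is admissible, $h$ is small and $N$ is large. Then only observations in $[0,1]$ are used. We write $\lambda\nabla_hZ_{t_j}=m_j+\zeta_j+\zeta_j'$, where
\begin{gather*}
m_j=J\mu h^{1-\gamma}\nabla_h(n\Lambda+K_n)(t_j-T),\\
\zeta_j=\lambda n^{1/\beta}\int\nabla_h\Lambda(t_j-s)\di L_s,\qquad
\zeta_j'=\mu h^{1-\gamma}\int\nabla_hK_n(t_j-s)\di L_s .
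\end{gather*}

\paragraph{Main term.}
We have $t_j-\tau=h(v-y+j/N)\in[h,5h]$, while $t_j-\tau_{z_*}$ is bounded away from $0$. By Lemma~\ref{lem3}, the values of $n\Lambda$ that occur in $m_j$ are $O(n^{1-\gamma}N^{-\rho}+n^{-1})$. Together with \eqref{K} and $\gamma<3/2$ this gives
\[
m_j=J\mu\Big(\kappa_+\int_0^1(v-y+j/N+u)^{\gamma-2}\di u+O(N^{-1}+h^{1/2})\Big).
\]
By symmetry, $\E\sin(m_j+\zeta_j)=\varkappa\sin m_j$, where $\varkappa=\exp(-\lambda^\beta n\|\nabla_h\Lambda\|_\beta^\beta)\in[c,1]$. Also $\sin m_j=m_j+O(\mu N^{-1/2})$. Hence
\[
\frac1N\sum_j\E\sin(m_j+\zeta_j)=A\big(\Phi(v-y)+O(N^{-1/2}+h^{1/2})\big),
\]
where $A=\varkappa\kappa_+J\mu$, and $\Phi$ is as in \eqref{form} with $k=2$ and $b=2-\gamma$.

\paragraph{Estimation of the variance.}
We apply the Poincar\'e inequality to $\sum_j\sin(m_j+\zeta_j)$. Rescale the jump times by $n$ and the jump sizes by $n^{1/\beta}$, which preserves the intensity $\mathrm ds\,\nu(\mathrm du)$. Adding a rescaled jump $(s,u)$ changes the sum by at most
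\[
Q(s,u)=C\sum_i\min\{1,|u|\br{s-s_i}^{-\rho}\},
\]
where the $s_i$ run through four arithmetic progressions of step $1$ and length $N$. With $w(u)=\min\{|u|,|u|^{1/\rho}\}$ we have $\sup_sQ(s,u)\le Cw(u)$ and $\int Q(s,u)\di s\le CNw(u)$. Since $2/\rho<\beta<2$,
\[
\operatorname{Var}\Big(\frac1N\sum_j\sin(m_j+\zeta_j)\Big)\le\frac CN\int w^2\di\nu\le\frac CN .
\]

\paragraph{Negligible term.}
Omitting the $\zeta_j'$ changes $U_v$ by at most $(N^{-1}\sum_j|\zeta_j'|^2)^{1/2}$. Let
\[
f(s)=h^{2-2\gamma}N^{-1}\sum_j|\nabla_hK_n(t_j-s)|^2 .
\]
This function is supported in a fixed bounded interval. As $1/2<\gamma<3/2$, Plancherel's theorem gives
\[
\int f\le Ch^{2-2\gamma}\int\min\{1,h|\xi|\}^2\br\xi^{-2\gamma}\di\xi\le Ch .
\]
Use \eqref{mix}, Markov's inequality given $S$, and H\"older's inequality. For each fixed $\epsilon>0$,
\[
\P\Big(\frac1N\sum_j|\zeta_j'|^2>\epsilon\mu^2\Big)\le C_\epsilon\,\E\big[1-e^{-\int f\di S}\big]\le C_\epsilon\int f^{\beta/2}\le C_\epsilon h^{\beta/2}.
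\]

\paragraph{Conclusion.}
Note that $N\mu_0^2=(h/r_n)^{2\gamma-1}$ and $N\geq h/r_n$. The three estimates and Chebyshev's inequality give
\[
\P(e>c_*)\le C\Big(h^{\beta/2}+\frac1{N\mu^2}\Big)\le C\Big(h^{\beta/2}+(r_n/h)^{1/2}+(r_n/h)^{2\gamma-1}\Big).
\]
For large $B$, all scales in $[Br_n,h_0]$ are therefore good outside an event of probability at most $C(h_0^{\beta/2}+B^{-1/2}+B^{1-2\gamma})$. By \eqref{zoom}, this implies $|\hat\tau-\tau|\le4Br_n$. Letting $n$, then $B$, and then $M$ tend to infinity proves Theorem~\ref{th2}(ii).\qed

\subsection{Proof of Theorem~\ref{th3}(ii)}

Write $n=n_j$. The assumption $H<1$ implies $\beta>1$ and $\alpha<1/2$. Let the true parameter be $\theta+\delta$ with $\delta\in\{0,\delta_n\}$. We construct a consistent test between these two values. It uses jumps that occur just before a grid point. Since $n\theta\in\N$, their echoes do so as well, and both cusps are sampled where they are steep.

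For $i/n\in[a,2a]$ put
\[
A_i=c_0^{-1}n^\alpha(X_{i/n}-X_{(i-1)/n}),\qquad A_i'=A_i+A_{i+1},\qquad B_i=(c_0/c_1)A_{i+n\theta},
\]
where the first formula also defines $A_i$ for the other indices. Let $u_n=n^{-1/9}$ and $x_n=u_n^{1/\beta}/\log n$. We \emph{select} an index $i$ with $i/n\in[a,2a]$ if
\[
A_i'\geq x_n,\qquad u_n^\alpha\le A_i/A_i'\le(4u_n)^\alpha,\qquad|A_{i-1}|\le A_i .
\]

\subsubsection{The selected indices}

We claim that, with probability tending to $1$, some index is selected, and for each selected $i$ the process $L$ has a jump
\begin{equation}\label{jump}
\text{of size }x\geq x_n/2\text{ at a time }(i-u)/n\text{ with }u\in[u_n/2,8u_n].
\end{equation}

Call a jump in $[-R,R]$ big if its modulus exceeds $n^{-1/8}$. The kernel of $A_i$ is bounded by a sum of two terms of the form $C\br{n(s-s_0)}^{\alpha-1}$. Hence the contribution of the other jumps to $A_i$ is symmetric, and for even $q$ its $q$th cumulant is at most $C_qn^{-1}n^{-(q-\beta)/8}\le C_qn^{-q/8}$. Its $q$th moment is then also $O(n^{-q/8})$. A union bound with large $q$ shows that these contributions are $o_\P(n^{-1/9})$ uniformly in $i$.

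A big jump at time $s$ produces singularities at $s$ and $s+\theta+\delta$. With probability $1-O(n^{\beta/4-1/2})$, all these points are more than $n^{-1/2}$ apart. A singularity at distance at least $n^{-1/2}/2$ from $i/n$ contributes to $A_{i-1},A_i,A_{i+1}$ at most $Cn^{(\alpha-1)/2}\le Cn^{-1/4}$ times the modulus of its jump. The sum of the moduli of the big jumps is $O_\P(n^{(\beta-1)/8})$. Therefore, with probability tending to $1$, we have for every $i$
\[
A_{i+r}=a_r+O(n^{-1/9}),\qquad a_r=x\big(p(u+r)-p(u+r-1)\big),\qquad r=-1,0,1 .
\]
Here $(i-u)/n$ is the singularity within distance $n^{-1/2}/2$ of $i/n$, and $x$ is the size of its jump, with $x=0$ if there is none. The function $p(t)$ is $t_+^\alpha$ for the jump itself and $(c_1/c_0)|t|^\alpha$ for its echo.

Since $H<1$, we have $n^{-1/9}=o(x_nu_n^\alpha)$. At a selected index the error term is thus $o(A_i)$. For an echo, $|a_{-1}|+|a_0|\geq c|a_0+a_1|$ for all real $u$, because $a_{-1}$ and $a_0$ have no common zero and the ratio $(|a_{-1}|+|a_0|)/|a_0+a_1|$ tends to $1$ at infinity. So echoes are not selected. For $p(t)=t_+^\alpha$ we have $a_0=0$ if $u\le0$, and $a_0/(a_0+a_1)\geq1/2$ if $u\geq1$. For $0<u<1$ this ratio is $(u/(1+u))^\alpha$. This proves \eqref{jump}.

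Conversely, any jump with $x\geq2x_n$ and $u\in[2u_n,3u_n]$ is big and causes its index to be selected. The number of these jumps is Poisson with mean of order $u_nx_n^{-\beta}=(\log n)^\beta$. The claim follows.

\subsubsection{The test}

Because $\beta(1-\alpha)>1$, the variables $A_i,A_i',B_i$ are stable with scale $O(n^{-1/\beta})$. Consider the jumps as in \eqref{jump} for which all remaining jumps together contribute more than $n^{-1/\beta}\log^2n$ in modulus to one of $A_i,A_i',B_i$. By the Mecke formula and \eqref{tail}, their expected number is $O((\log n)^{\beta-2\beta})=o(1)$.

With probability tending to $1$, all jumps in $[-R,R]$ have modulus below $\log n$. The smooth summand of the kernel then changes the contribution of the jump \eqref{jump} by $O(n^{\alpha-1}\log n)$, and $n^{\alpha-1}\le n^{-1/\beta}$. Also $n\delta_n=o(u_n)$. Hence, with probability tending to $1$, the first selected index satisfies
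\[
(A_i,A_i',B_i)=x\big(u^\alpha,\ (1+u)^\alpha,\ (u-n\delta)^\alpha-(1-u+n\delta)^\alpha\big)+O(n^{-1/\beta}\log^2n).
\]
The function $\Psi(s,t)=s-(t^{1/\alpha}-2s^{1/\alpha})^\alpha$ is Lipschitz on the cone $0\le s\le3^{-\alpha}t$, and $\Psi(xu^\alpha,x(1+u)^\alpha)=xu^\alpha-x(1-u)^\alpha$. It follows that
\[
\Psi(A_i,A_i')-B_i=x\big(u^\alpha-(u-n\delta)^\alpha\big)+x\big((1-u+n\delta)^\alpha-(1-u)^\alpha\big)+O(n^{-1/\beta}\log^2n).
\]
For $\delta=0$ the first two terms vanish. For $\delta=\delta_n$ both are non-negative, and the first is at least
\[
c\,x_nu_n^{\alpha-1}n\delta_n=c\,n^{-1/\beta+(1-H)/90}/\log n .
\]
Reject $\delta=0$ if some index is selected and $\Psi(A_i,A_i')-B_i>n^{-1/\beta}\log^3n$ at the first one. Both error probabilities of this test tend to $0$, so the total variation distance tends to $1$.\qed

\end{document}
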